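\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,geometry,natbib,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\operatorname{E}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{The limits of Bayesian predictive robustness\\ to likelihood distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Di Noia, Ruggeri and Mira assess a Bayesian model by replacing its distribution function $F$ with $F^\alpha$ or $1-(1-F)^\alpha$ and differentiating posterior or predictive expectations at $\alpha=1$. We determine how small the predictive sensitivity can be made, over all likelihoods and proper priors for conditionally i.i.d.\ real observations with a density. We take the largest standardised sensitivity of a prediction, square it, average it under the model, and sum over both distortions and all sample sizes $n\geq N$. The infimum of this sum is of exact order $1/(N+1)$. The lower bound has a universal, non-explicit constant. One nonparametric prior attains the order for all $N$, whereas the sum is infinite in every finite-dimensional model with a locally Lipschitz parameterisation. The infimum is zero if either distortion is dropped or if the horizon is finite. The lower bound follows from a global result: the law of a random continuous distribution function cannot be almost invariant, in total variation, under both power distortions.
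\end{abstract}

\section{Introduction}
\label{sec:intro}
\subsection{Background and contributions}
Local robustness analysis measures the response of Bayesian conclusions to an infinitesimal change of the assumptions. For the prior, the large-sample behaviour of such measures is studied in \cite{gw95}, and \cite{g96} also identifies a least sensitive choice. Joint perturbations of prior, likelihood and data are treated in \cite{cg98}, and model-dependent lower bounds on posterior perturbations are given in \cite{cl25}. Building on the distorted bands of priors of \cite{ars16}, \cite{drm24} perturb the likelihood by composing the sampling distribution function with a distortion. Their main examples are the convex and concave power distortions
\[
h_\alpha(y)=y^\alpha,\qquad \tilde h_\alpha(y)=1-(1-y)^\alpha,\qquad \alpha>1 .
\]
They define a posterior and a predictive local sensitivity, derive the asymptotics of the former, and suggest using sensitivity to compare models. They leave the development of predictive and global robustness open.

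We ask how far predictive robustness can be improved by a better choice of model. It is not clear that there is any limit. In a nonparametric model a distortion merely moves the prior on the space of distributions, so a sufficiently diffuse prior might absorb it. This does happen for either power distortion alone, and for both over any fixed number of observations.

Our main result, Theorem~\ref{thm:main}, shows that it cannot happen for both over an unlimited horizon. For real observations with a density, let $s_n^2$ and $\tilde s_n^2$ be the mean squares of the worst standardised predictive sensitivities after $n$ observations. Then
\[
\frac{c}{N+1}\ \leq\ \inf_{\text{models}}\ \sum_{n\geq N}(s_n^2+\tilde s_n^2)\ \leq\ \frac{C}{N+1},\qquad N\geq0,
\]
for universal $c,C>0$. The upper bound is attained by an explicit prior built from a Brownian bridge. The lower bound rests on a total variation gap that is uniform over all priors (Theorem~\ref{thm:gap}). We know of no earlier lower bound for distortion sensitivity that is uniform over models, and of no earlier optimal rate for the predictive measure.

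The arguments draw on several sources. Almost invariant priors are classically tied to amenability \citep{bm81}. The recursive Hilbert-ball construction and the final correlation argument in the proof of Theorem~\ref{thm:gap} are adapted from the proof that Thompson's group $F$ is nonamenable \citep{oai26}, which uses a map of \cite{bs83}; see also \cite{kl26} and \cite{j26}. That proof works with piecewise affine maps and finite dyadic partitions. Here the maps are nowhere affine and act on arbitrary continuous distributions, and nonamenability of a group does not by itself exclude almost invariant measures for a given action. The additional ingredients are a version of the recursion that is stable under smooth distortions, uniformly in the distribution, and a density lemma for the group generated by two distortions.

Known laws that are quasi-invariant under smooth distortions include the Dirichlet process \citep{rs09}, whose samples are discrete, and the Malliavin--Shavgulidze measures \citep[see][]{blw24}. Our optimal prior is a relative of the latter, designed for the singular endpoints of the power distortions and for a score that can be estimated at the parametric rate. The finite-horizon example adapts the iterated exponential construction of \cite{gst22}.

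\subsection{Notation and setting}
A \emph{model} consists of a standard Borel space $\Theta$, a prior probability $\Pi$, and jointly measurable Lebesgue densities on $\R$ with distribution functions $F_\theta$. No smoothness, identifiability or bound on the dimension is assumed. Given $\vartheta\sim\Pi$, the observations $X_1,X_2,\dots$ are i.i.d.\ from $F_\vartheta$, and $\Pi^n$ is the posterior given $X_{1:n}$. The symbols $\E$ and $\|\cdot\|_p$ refer to this joint law. The variables $U_i=F_\vartheta(X_i)$ are i.i.d.\ uniform and independent of $\vartheta$.

All our distortions are increasing homeomorphisms of $[0,1]$. Distorting the likelihood by $h$ means replacing each $F_\theta$ with $h\circ F_\theta$ and keeping $\Pi$. This sends a quantile function $q$ to $q\circ h^{-1}$. We use $h_\alpha$ and $\tilde h_\alpha$ for all $\alpha>0$, and a tilde marks a quantity computed from $\tilde h_\alpha$. Total variation distance takes values in $[0,1]$, and smooth means $C^\infty$.

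\subsection{Organisation of the paper}
Section~\ref{sec:pred} defines the robustness measures and relates them. Section~\ref{sec:global} gives the global lower bound, and Section~\ref{sec:asymp} the optimal local rate. Section~\ref{sec:disc} discusses limitations. Proofs are collected in Appendix~\ref{sec:proofs}.

\section{The distortion method and predictive robustness}
\label{sec:pred}
For bounded measurable $g$, the predictive local sensitivity of \citet[Definition~4]{drm24} is
\[
\delta_{n,\mathrm{pred}}(g)=\frac{\partial}{\partial\alpha}\E_{h_\alpha}[g(X_{n+1})\mid X_{1:n}]\Big|_{\alpha=1},
\]
where $\E_{h_\alpha}$ refers to the distorted model. To compare models, we measure it in predictive standard deviations and take the worst $g$.

\begin{definition}
For $n\geq0$, let $\Delta_n$ be the supremum of $|\delta_{n,\mathrm{pred}}(g)|$ over bounded $g$ with $\var[g(X_{n+1})\mid X_{1:n}]\leq1$, and let $s_n^2=\E\Delta_n^2$. The accumulated and the residual predictive sensitivity are
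\[
\cJ_N=\sum_{n<N}s_n^2,\qquad R_N=\sum_{n\geq N}s_n^2,
\]
and the total is $\cJ=R_0$. The global sensitivity $d(h)$ is the total variation distance between the laws of $(X_1,X_2,\dots)$ under the original and the $h$-distorted model.
\end{definition}

The infinite sample determines $F_\vartheta$. Hence $d(h)$ is also the total variation distance between the laws of $F_\vartheta$ and $h\circ F_\vartheta$, and so
\begin{equation}
\label{eq:sub}
d(h^{-1})=d(h),\qquad d(h\circ\gamma)\leq d(h)+d(\gamma).
\end{equation}

\begin{proposition}
\label{prop:mart}
Let $T_n=\sum_{i=1}^n(1+\log U_i)$ and $M_n=\E[T_n\mid X_{1:n}]$. In every model $(M_n)$ is a martingale, and
\begin{equation}
\label{eq:pred}
\delta_{n,\mathrm{pred}}(g)=\E[g(X_{n+1})(M_{n+1}-M_n)\mid X_{1:n}],\qquad
\cJ_n=\E M_n^2=n-\E\var_{\Pi^n}[T_n].
\end{equation}
The same holds for $\tilde h_\alpha$, with $1-U_i$ in place of $U_i$.
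\end{proposition}

\begin{remark}
The first identity restates Proposition~3 of \cite{drm24}. Their evidence ratio is $M_n$, although the integral expression given for it there omits an additive $n$. The second identity says that $\cJ_n$ is the Fisher information about $\alpha$ in the marginal likelihood. It also exhibits a trade-off. The posterior sensitivity is $\cov_{\Pi^n}[g(\vartheta),T_n]$, whose largest standardised square is $\var_{\Pi^n}[T_n]$. On average, this and the accumulated predictive sensitivity add up to $n$.
\end{remark}

The total $\cJ$ bounds the global sensitivity from above and the residual sensitivity from below. The second bound is a form of the inequality of \cite{s59}.

\begin{proposition}
\label{prop:link}
If $\cJ<\infty$, then for all $\alpha\geq1$ and $N\geq1$
\[
d(h_\alpha)\leq\tfrac12\sqrt{\cJ}\,\log\alpha,\qquad R_N\geq\frac{\cJ^2}{\cJ+N}.
\]
The same holds for $\tilde h_\alpha$, $\tilde\cJ$ and $\tilde R_N$.
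\end{proposition}

The next example and proposition show that a uniform lower bound needs both distortions and an unlimited horizon.

\begin{example}
\label{ex:gamma}
Take the exponential likelihood with a $\mathrm{Gamma}(a,b)$ prior on the rate, as in \citet[Example~2]{drm24}, and put $\Sigma_n=\sum_{i\leq n}X_i$. Then $\tilde M_n=n-(a+n)\Sigma_n/(b+\Sigma_n)$, where $\Sigma_n/(b+\Sigma_n)\sim\mathrm{Beta}(n,a)$. Therefore
\[
\tilde\cJ_n=\frac{na}{n+a+1},\qquad \tilde\cJ=a,\qquad \tilde R_N=\frac{a(a+1)}{N+a+1}.
\]
As $a\downarrow0$, both $\tilde R_0$ and $d(\tilde h_\alpha)$ tend to zero. Changing the sign of the data gives the same conclusion for $h_\alpha$.
\end{example}

\begin{proposition}
\label{prop:finite}
For every $N\geq1$ and $\varepsilon>0$ there is a model with $\cJ_N+\tilde\cJ_N<\varepsilon$.
\end{proposition}

\section{A lower bound on global sensitivity}
\label{sec:global}
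In this section the second distortion may be quite general.

\begin{assumption}
\label{ass:h}
The distortion $h$ is smooth on $[0,1)$ with $h'>0$ there, $h'(0)\neq1$ and $h''(0)\neq0$.
\end{assumption}

This covers $\tilde h_\beta$ and the proportional odds distortion $y\mapsto\beta y/(1-y+\beta y)$, for every positive $\beta\neq1$.

\begin{theorem}
\label{thm:gap}
Let $\alpha>1$ and let $h$ satisfy Assumption~\ref{ass:h}. There is $c(\alpha,h)>0$ such that
\[
d(h_\alpha)+d(h)\geq c(\alpha,h)
\]
for every model and, more generally, for every law of a random continuous distribution function $F_\vartheta$ on $\R$.
\end{theorem}

For instance, $h_2$ replaces each observation with the larger of two copies, and $\tilde h_2$ with the smaller. A frequentist who knows nothing about $F$ cannot detect either operation from the data. By Theorem~\ref{thm:gap}, every Bayesian who believes $F$ to be continuous expects to detect at least one of them with a fixed advantage over guessing. For compositions, detection becomes almost certain.

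\begin{corollary}
\label{cor:amp}
Under the assumptions of Theorem~\ref{thm:gap} there is $\rho=\rho(\alpha,h)<1$ such that, for every model and every $m\geq1$,
\[
3^{-m}\sum_{\gamma_1,\dots,\gamma_m\in\{\id,h_\alpha,h\}}d(\gamma_1\circ\dots\circ\gamma_m)\geq1-\rho^m .
\]
\end{corollary}

\section{Asymptotic results}
\label{sec:asymp}
\subsection{The optimal rate}
\begin{theorem}
\label{thm:main}
There are universal constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] Every model satisfies $R_N+\tilde R_N\geq c/(N+1)$ for all $N\geq0$.
\item[(ii)] The model of Definition~\ref{def:bridge} satisfies $R_N+\tilde R_N\leq C/(N+1)$ for all $N\geq0$.
\end{enumerate}
\end{theorem}

In particular, $\limsup_n n^2(s_n^2+\tilde s_n^2)\geq c$ in every model. Part~(i) also applies to models tailored to a given $N$. The usual parametric models are far from optimal.

\begin{proposition}
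\label{prop:param}
If $\Theta\subseteq\R^k$ and $\theta\mapsto F_\theta(x)$ is locally Lipschitz for every $x$, then $R_N+\tilde R_N=\infty$ for every prior and every $N$.
\end{proposition}

\subsection{A model attaining the rate}
Fix a smooth increasing diffeomorphism $z:(0,1)\to\R$ with $z(s)=-1/s$ for $s\leq1/4$ and $z(s)=1/(1-s)$ for $s\geq3/4$. Put $\sigma(u)=z^{-1}(\logit u)$. Fix also a smooth probability density $\psi$ with compact support in $(0,1)$.

\begin{definition}
\label{def:bridge}
Let $\vartheta=(B,\mu)$, where $B$ is a standard Brownian bridge on $[0,1]$ with values in $\R^9$ and $\mu\sim\mathcal N(0,1)$ is independent of $B$. Let $Y=|B|^2$, and define $Q:(0,1)\to\R$ by
\[
Q'=1/Y,\qquad \int_0^1\psi(s)Q(s)\,ds=\mu .
\]
Then $F_\vartheta$ is the distribution with quantile function $q=Q\circ\sigma$.
\end{definition}

Almost surely $Y>0$ on $(0,1)$, so $F_\vartheta$ has a density. The dimension $9$ makes $\E Y(s)^{-4}$ finite. In the coordinate $\sigma$, both power distortions become smooth flows on the closed interval $[0,1]$. Near the endpoints their generators are polynomials of degree at most two, up to exponentially small terms. Only the third derivative of the generator multiplies $Y$ in the score of the prior. The score therefore depends very little on the tails of $F_\vartheta$, where data are scarce.

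\section{Discussion}
\label{sec:disc}
Residual predictive sensitivity to the two power distortions can be reduced to order $1/N$ and no further, and a more diffuse prior cannot drive the constant to zero. Proposition~\ref{prop:finite} shows that this obstruction is invisible at any fixed sample size.

The results concern univariate continuous observations, and the local sensitivities are averaged under the model. We make no claim at a fixed true distribution. Some continuity assumption is necessary, since a point mass is unchanged by every distortion. The constant $c$ comes from an argument by contradiction and may be very small. Finding $\inf(\cJ+\tilde\cJ)$, which Theorem~\ref{thm:main} places in $(0,\infty)$, remains open.

\appendix
\section{Proofs}
\label{sec:proofs}
\subsection*{Proofs for Section~\ref{sec:pred}}
\begin{proof}[Proof of Proposition~\ref{prop:mart}]
The distorted law of $(\vartheta,X_{1:n})$ has density $W_n(\alpha)=\alpha^n\prod_{i\leq n}U_i^{\alpha-1}$ with respect to the original one. We have $W_n'(1)=T_n$, and $\sup_{|\alpha-1|\leq1/4}|W_n'(\alpha)|$ is integrable. Thus, for almost every sample and all bounded $g$, we may differentiate
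\[
\E_{h_\alpha}[g(X_{n+1})\mid X_{1:n}]=\frac{\E[g(X_{n+1})W_{n+1}(\alpha)\mid X_{1:n}]}{\E[W_n(\alpha)\mid X_{1:n}]}
\]
under the expectations. This gives the first identity in \eqref{eq:pred}.

The variable $1+\log U_{n+1}$ has mean $0$ and variance $1$, and is independent of $(\vartheta,X_{1:n})$. So $(M_n)$ is a martingale and $\E T_n^2=n$. By the Cauchy--Schwarz inequality and the density of bounded functions in $L^2$,
\[
\Delta_n^2=\E[(M_{n+1}-M_n)^2\mid X_{1:n}].
\]
Taking expectations and summing gives $\cJ_n=\E M_n^2$. The last equality is the variance decomposition of $T_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:link}]
Fix $x_1,\dots,x_k\in\R$. For $p\in C^1([0,1]^k)$ put
\[
m_p(t)=\E\,p\big(F_\vartheta(x_1)^{e^t},\dots,F_\vartheta(x_k)^{e^t}\big).
\]
Suppose first that $p$ is a polynomial. Then $p(F(x_1),\dots,F(x_k))$ has a bounded estimator, based on finitely many observations, that is unbiased for every $F$. Let $\hat p_j$ be its average over $j$ disjoint blocks, which use $n_j$ observations in all. Then
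\[
|m_p'(0)|=|\E[\hat p_jT_{n_j}]|=|\E[\hat p_jM_{n_j}]|\leq\sqrt\cJ\,\|\hat p_j\|_2 .
\]
Letting $j\to\infty$ gives $|m_p'(0)|\leq\sqrt\cJ\sup|p|$. Since $y\log y$ is bounded, this extends to all $p\in C^1$ by approximation.

For $t\geq0$ the function $p(y_1^{e^t},\dots,y_k^{e^t})$ is again $C^1$. Hence $|m_p'(t)|\leq\sqrt\cJ\sup|p|$. Integrating over $[0,\log\alpha]$ bounds the total variation distance between the finite-dimensional laws of $F_\vartheta$ and $F_\vartheta^\alpha$ by $\frac12\sqrt\cJ\log\alpha$. Cylinder sets form a generating algebra, so the first claim follows.

For the second, let $M$ be the $L^2$ limit of $M_n$, so that $R_N=\E(M-M_N)^2$. By exchangeability, $\E[M_nT_N]=(N/n)\cJ_n$ for $n\geq N$. Hence $\E[MT_N]=0$, and
\[
\cJ_N=-\E[(M-M_N)(T_N-M_N)]\leq\sqrt{R_N(N-\cJ_N)} .
\]
Squaring and substituting $\cJ_N=\cJ-R_N$ gives $\cJ^2\leq R_N(\cJ+N)$. The claims for $\tilde h_\alpha$ follow by changing the sign of the data.
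\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $O_N=\{x\in\R^N:x_1<\dots<x_N\}$, and let $\|\cdot\|$ denote the variation norm of a signed measure. Take finitely many absolutely continuous finite signed measures $\nu$ on $O_N$, each of total mass zero, and $\varepsilon>0$. We claim that there is a random smooth map $Q:\R\to\R$ with $Q'>0$, depending on $N$ real parameters, such that $\|\E Q_*\nu\|<\varepsilon$ for each $\nu$. Here $Q$ acts on every coordinate.

We use the following fact: for $u\in L^1(\R)$, the $L^1$ norm of the convolution of $u$ with the $\mathcal N(0,\tau^2)$ density tends to $|\int u|$ as $\tau\to\infty$. For $N=1$ it proves the claim with $Q(x)=x+\mu$ and $\mu\sim\mathcal N(0,\tau^2)$.

For $N>1$, choose $Q_0$ by induction for the marginals of the measures $\nu$ on their last $N-1$ coordinates, and put $\nu_0=\E(Q_0)_*\nu$. Set $Q=\mu+\exp(\lambda Q_0)$, with $\mu\sim\mathcal N(0,\tau^2)$ independent of $Q_0$. Describe the image point $y\in O_N$ by $y_1$ and by $\lambda^{-1}\log(y_i-y_1)$ for $i\geq2$. Only $y_1$ involves $\mu$. By the fact above and dominated convergence, as $\tau\to\infty$ the norm $\|\E Q_*\nu\|$ tends to the norm of the marginal of $(\Lambda_\lambda)_*\nu_0$ on the last $N-1$ coordinates, where
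\[
\Lambda_\lambda(x)=\Big(x_1,\ \big(x_i+\lambda^{-1}\log(1-e^{-\lambda(x_i-x_1)})\big)_{i\geq2}\Big).
\]
The maps $\Lambda_\lambda$ are injective and tend to the identity in $C^1$ on compact subsets of $O_N$ as $\lambda\to\infty$. Approximating the density of $\nu_0$ by a continuous function of compact support shows that $\|(\Lambda_\lambda)_*\nu_0-\nu_0\|\to0$. The relevant marginal of $\nu_0$ has norm less than $\varepsilon$, so the claim follows.

Now take the model $X_i=Q(Z_i)$, with $Z_i$ i.i.d.\ standard normal. Both $T_N$ and $\tilde T_N$ are symmetric functions of $Z_{1:N}$ that do not depend on $Q$. Apply the claim to the law of the ordered $Z_i$, multiplied by $T_N$ and by $\tilde T_N$. This makes $\|M_N\|_1$ and $\|\tilde M_N\|_1$ arbitrarily small. Finally, $\|M_N\|_2\leq\|M_N\|_1^{1/3}\|T_N\|_4^{2/3}$, and likewise for $\tilde M_N$.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:global}}
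Let $\Gamma$ be the group generated by $h_\alpha$ and $h$. Convergence of maps on $(0,1)$ will mean uniform convergence, with all derivatives, on compact sets. An \emph{interval} will be a non-degenerate compact subinterval of $(0,1)$.

\begin{lemma}
\label{lem:dense}
Under the assumptions of Theorem~\ref{thm:gap}, every smooth increasing diffeomorphism $\phi$ of $(0,1)$ that is the identity near both endpoints is a limit of elements of $\Gamma$.
\end{lemma}

\begin{proof}
Let $\cV$ be the set of limits of $k(g_k-\id)$ as $k\to\infty$, with $g_k\in\Gamma$. Composition and inversion show that $\cV$ is an additive group, and a diagonal argument shows that it is closed.

Suppose that $g_m\in\Gamma$, $\tau_m\downarrow0$ and $(g_m-\id)/\tau_m\to v$, and let $\phi_t^v$ be the flow of $v$. Convergence of Euler's scheme, for $\dot y=v(y)$ and its variational equations, gives
\begin{equation}
\label{eq:euler}
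g_m^{\circ\lfloor t/\tau_m\rfloor}\to\phi^v_t
\end{equation}
with all derivatives, on every interval on which the flow exists up to time $t$. Since $k(\phi^v_{1/k}-\id)\to v$, a diagonal argument gives $v\in\cV$. In particular $\cV$ is stable under positive scalars, so it is a closed linear space. By conjugation and closedness,
\begin{equation}
\label{eq:pull}
v\in\cV\ \Longrightarrow\ (v\circ\gamma)/\gamma'\in\cV
\end{equation}
whenever $\gamma:(0,1)\to(0,1)$ has $\gamma'>0$ and is a limit of elements of $\Gamma$.

We show that $\cV$ contains every smooth function. Write $h(x)=x\,r(x)$, with $r$ smooth and positive on $[0,1)$. For $A=\alpha^m$, the map
\[
g_m(y)=h(y^A)^{1/A}=y\exp\big(A^{-1}\log r(y^A)\big)
\]
belongs to $\Gamma$, and $A(g_m-\id)\to y\log h'(0)$. Hence $y\in\cV$. Applying \eqref{eq:euler} to $-y$ shows that $y\mapsto\lambda y$ is a limit of elements of $\Gamma$ for $0<\lambda<1$.

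By \eqref{eq:pull}, $v=h/h'-y$ belongs to $\cV$. This function is smooth at $0$ and equals $by^2+O(y^3)$, with $b=-h''(0)/(2h'(0))\neq0$. By \eqref{eq:pull} again, $\lambda^{-2}v(\lambda y)\in\cV$, and letting $\lambda\downarrow0$ gives $y^2\in\cV$. Applying \eqref{eq:pull} with the iterates of $h_\alpha^{-1}$ gives $y^{1+\alpha^{-m}}\in\cV$ for all $m\geq0$.

Let $\mathcal T$ be a compactly supported Schwartz distribution on $(0,1)$ that annihilates $\cV$. The entire function $\zeta\mapsto\mathcal T(y^{1+\zeta})$ has zeros accumulating at $0$, so it vanishes identically. Thus $\mathcal T$ annihilates all polynomials and is zero. By the Hahn--Banach theorem, $\cV=C^\infty(0,1)$.

By \eqref{eq:euler}, the closure of $\Gamma$ now contains the flows of all compactly supported smooth vector fields, and their compositions. The isotopy $(1-t)\id+t\phi$ exhibits $\phi$ as the time-one map of a compactly supported time-dependent field. Freezing this field on short time steps approximates $\phi$ by such compositions.
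\end{proof}

We use the following theorem of \cite{bs83}. The closed unit ball $\mathbb B$ of the real Hilbert space $\ell^2$ admits a map $\Phi:\mathbb B\to\mathbb B$, and constants $L\geq1$ and $\eta\in(0,1]$, such that
\[
\|\Phi(x)-\Phi(x')\|\leq L\|x-x'\|,\qquad \|\Phi(x)-x\|\geq\eta\qquad (x,x'\in\mathbb B).
\]
Fix $r=\eta^2/(64L^2)$. For an interval $I$, let $K_I$ be the law of the random interval $J=[x,y]$, where $(x,y)$ is uniform on $\{(x,y)\in I^2:0<y-x\leq r|I|\}$. This set has area $(r-r^2/2)|I|^2$, so the density of $x$ is at most $2/|I|$. Consequently, for every point $u$ and every interval $J'$ with $|J'|\leq r|I|$,
\begin{equation}
\label{eq:hit}
K_I(u\in J)\leq2r,\qquad K_I(J\cap J'\neq\emptyset)\leq4r .
\end{equation}
The map $I\mapsto K_I$ is continuous in variation norm. For a quantile function $q$ and $J=[x,y]$, write $q[J]=q(y)-q(x)$. For a smooth increasing diffeomorphism $\phi$ of $(0,1)$, write $N_\phi(I)=|I|\sup_I|\phi''/\phi'|$.

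\begin{lemma}
\label{lem:colour}
For every $\varepsilon>0$ there is a measurable map $(q,I)\mapsto Z_q(I)\in\mathbb B$ with
\begin{equation}
\label{eq:rec}
Z_q(I)=\int\mathbf 1\{q[J]>\varepsilon\}\,\Phi(Z_q(J))\,K_I(dJ).
\end{equation}
For all $q$, $\phi$, $I$ and $I'$ it satisfies
\begin{equation}
\label{eq:stab}
\|Z_{q\circ\phi}(I)-Z_q(I')\|\leq12N_\phi(I)+\|K_{\phi(I)}-K_{I'}\| .
\end{equation}
\end{lemma}

The right-hand side of \eqref{eq:stab} depends on neither $q$ nor $\varepsilon$. This is what makes the lower bound uniform over priors.

\begin{proof}
Iterate \eqref{eq:rec} from $Z^0=0$. By \eqref{eq:hit} and Fubini's theorem, $\int q[J]K_I(dJ)\leq2r\,q[I]$. Markov's inequality and induction give
\[
\|Z^{k+1}_q(I)-Z^k_q(I)\|\leq(2rL)^k\,2r\,q[I]/\varepsilon .
\]
As $2rL<1$, the iterates converge to a measurable solution.

Next we show that $\|\phi_*K_I-K_{\phi(I)}\|\leq6t$, where $t=N_\phi(I)$. After affine changes of variable we may assume $I=\phi(I)=[0,1]$, so that $e^{-t}\leq\phi'\leq e^t$. On the set $\{0<y-x\leq re^{-t}\}$, the density of $\phi_*K_I$ is at least $e^{-2t}$ times that of $K_I$. This set has $K_I$-probability at least $e^{-t}$. Hence the variation norm is at most $2(1-e^{-3t})\leq6t$.

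Put $D_k(I)=\|Z^k_{q\circ\phi}(I)-Z^k_q(\phi(I))\|$. Since $(q\circ\phi)[J]=q[\phi(J)]$, the indicators in the two recursions agree exactly, and
\[
D_{k+1}(I)\leq L\int D_k(J)K_I(dJ)+6N_\phi(I).
\]
Under $K_I$ we have $N_\phi(J)\leq rN_\phi(I)$. As $Lr\leq1/2$, induction gives $D_k(I)\leq12N_\phi(I)$. Let $k\to\infty$. Finally, \eqref{eq:rec} gives $\|Z_q(\phi(I))-Z_q(I')\|\leq\|K_{\phi(I)}-K_{I'}\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Suppose that there are laws $P_j$ of a random continuous distribution function with $d_j(h_\alpha)+d_j(h)\to0$. Let $q$ be the random quantile function and $\E_j$ the expectation under $P_j$. By \eqref{eq:sub}, for each fixed $\gamma\in\Gamma$ the total variation distance between the laws of $q$ and $q\circ\gamma$ tends to zero.

Continuity of the distribution function makes $q$ strictly increasing. We can therefore choose $\varepsilon_j>0$ such that, with $P_j$-probability at least $1-1/j$, the increments of $q$ over all the intervals $[i/j,(i+1)/j]\subset(0,1)$ exceed $\varepsilon_j$. Then $P_j(q[J]\leq\varepsilon_j)\to0$ for every interval $J$. Under $P_j$, apply Lemma~\ref{lem:colour} with $\varepsilon_j$, and put
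\[
e_q(I)=\Phi(Z_q(I)),\qquad \bar e_q(I)=\int e_q(J)K_I(dJ),\qquad C_j(I,J)=\E_j\langle e_q(I),e_q(J)\rangle .
\]
By \eqref{eq:rec} and dominated convergence, for every $I$,
\begin{equation}
\label{eq:cut}
\E_j\|Z_q(I)-\bar e_q(I)\|^2\to0 .
\end{equation}

\emph{Step 1: disjoint pairs have asymptotically equal correlations.}
Let $I<J$ and $I'<J'$ be two pairs of disjoint intervals. Some $\phi$ as in Lemma~\ref{lem:dense} maps $I$ affinely onto $I'$ and $J$ affinely onto $J'$. Given $\tau>0$, that lemma and \eqref{eq:stab} provide $\gamma\in\Gamma$ such that
\[
\|e_{q\circ\gamma}(I)-e_q(I')\|\leq\tau,\qquad \|e_{q\circ\gamma}(J)-e_q(J')\|\leq\tau
\]
for all $q$ and all $j$. Thus $|C_j(I,J)-C_j(I',J')|\leq2d_j(\gamma)+2\tau$. Let $c_j$ be the value of $C_j$ at one fixed disjoint pair. Since $\tau$ is arbitrary and $C_j$ is symmetric, $C_j(I,J)-c_j\to0$ for all disjoint $I$ and $J$.

\emph{Step 2: averages at two scales are close.}
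Fix an interval $I_0$, and let $I\subset I_0$ have length at most $r|I_0|$. The signed measure $\nu=K_I-K_{I_0}$ has total mass zero, so
\[
\E_j\|\bar e_q(I)-\bar e_q(I_0)\|^2=\iint\big(C_j(J,J')-c_j\big)\,\nu(dJ)\,\nu(dJ').
\]
The integrand is bounded by $2$ and tends to zero on disjoint pairs. By \eqref{eq:hit}, intersecting pairs have mass at most $16r$ under $(K_I+K_{I_0})^{\otimes2}$. Together with \eqref{eq:cut}, this gives
\begin{equation}
\label{eq:two}
\limsup_j\E_j\|Z_q(I)-\bar e_q(I_0)\|^2\leq32r .
\end{equation}

\emph{Step 3: contradiction.}
Since $\bar e_q(I_0)=\int\Phi(Z_q(I))K_{I_0}(dI)$, Jensen's inequality gives
\[
\eta^2\leq\|\bar e_q(I_0)-\Phi(\bar e_q(I_0))\|^2\leq L^2\int\|Z_q(I)-\bar e_q(I_0)\|^2K_{I_0}(dI).
\]
Take expectations, and use \eqref{eq:two} with the reverse Fatou lemma. We obtain $\eta^2\leq32L^2r=\eta^2/2$, which is impossible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:amp}]
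Let $P$ be the law of $F_\vartheta$, and let $\nu$ be a mixture of its images under the countable group $\Gamma$, with all weights positive. Then $\nu$ is quasi-invariant, and $\Gamma$ acts on square roots of densities by positivity-preserving unitary operators $\pi_\gamma$ on $L^2(\nu)$.

For non-negative unit vectors $\xi$ and $\xi'$, the total variation distance between $\xi^2\nu$ and $\xi'^2\nu$ lies between $1-\langle\xi,\xi'\rangle$ and $\|\xi-\xi'\|$. Theorem~\ref{thm:gap}, applied to $\xi^2\nu$, therefore gives
\[
\|\pi_{h_\alpha}\xi-\xi\|+\|\pi_h\xi-\xi\|\geq c:=c(\alpha,h).
\]
For three unit vectors, the squared norm of their mean is one minus one ninth of the sum of their squared pairwise distances. So $A=(1+\pi_{h_\alpha}+\pi_h)/3$ satisfies $\|A\xi\|\leq\rho\|\xi\|$ for all $\xi\geq0$, with $\rho=(1-c^2/18)^{1/2}$. As $A$ preserves positivity, we can iterate. For $\xi=(dP/d\nu)^{1/2}$, the average of $1-d(\gamma_1\circ\dots\circ\gamma_m)$ is at most $\langle\xi,A^m\xi\rangle\leq\rho^m$.
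\end{proof}

\subsection*{Proofs for Section~\ref{sec:asymp}}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
If $\cJ$ or $\tilde\cJ$ is infinite, then so is $R_N+\tilde R_N$, because $\cJ_N,\tilde\cJ_N\leq N$. Otherwise, Theorem~\ref{thm:gap} and Proposition~\ref{prop:link} give
\[
\max(\cJ,\tilde\cJ)\geq c_1:=\big(c(2,\tilde h_2)/\log2\big)^2 .
\]
The function $x\mapsto x^2/(x+N)$ is increasing. Hence, by Proposition~\ref{prop:link}, $R_N+\tilde R_N\geq c_1^2/(c_1+N)$ for all $N\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We find a variable $S=S(\vartheta)\in L^2$ with $M_n=\E[S\mid X_{1:n}]$ for all $n$. Then
\begin{equation}
\label{eq:risk}
R_N\leq\E S^2-\E M_N^2\leq\E(S-\hat S)^2
\end{equation}
for every estimator $\hat S$ based on $X_{1:N}$. It will remain to estimate $S$ at rate $N^{-1/2}$. Write $w(u)=u(1-u)$ and $\ell(u)=-\log w(u)>1$. The constants $C$ and the exponents $p$ may change from line to line.

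\emph{Step 1: the distortion as a smooth flow.}
Distortion by $h_{e^t}$ replaces $Q$ with $Q\circ\phi_t$, where $\phi_t=\sigma\circ h_{e^{-t}}\circ\sigma^{-1}$. This flow has generator
\[
v(s)=V(z(s))/z'(s),\qquad V(x)=(1+e^x)\log(1+e^{-x}).
\]
We have $V(x)+x=O(|x|e^{-|x|})$ as $x\to-\infty$ and $V(x)-1=O(e^{-|x|})$ as $x\to\infty$. The same bounds hold for all derivatives of these remainders. Thus $v(s)$ equals $s$ near $0$ and $(1-s)^2$ near $1$, up to a remainder each of whose derivatives is $O(|z|^pe^{-|z|})$. In particular, $v$ is smooth on $[0,1]$ and vanishes at both ends, so $\phi_t$ is a smooth flow on $[0,1]$. Moreover,
\begin{equation}
\label{eq:flat}
|v'''(\sigma(u))|+|v''''(\sigma(u))|\leq Cw\ell^p,\qquad \sigma'(u)\asymp\frac1{w\ell^2},\qquad|\sigma''(u)|\leq\frac C{w^2}.
\end{equation}
For $\tilde h_{e^t}$, the function $V(x)$ becomes $-V(-x)$, and smoothness and \eqref{eq:flat} still hold. Nothing else about $v$ is used below, so the proof covers both distortions.

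\emph{Step 2: the score of the prior.}
Put $B_t=(B\circ\phi_t)/\sqrt{\phi_t'}$ and
\[
\kappa_t=-\frac{\phi_t'''}{2\phi_t'}+\frac34\Big(\frac{\phi_t''}{\phi_t'}\Big)^2=-\frac t2v'''+O(t^2),
\]
where the remainder is uniform on $[0,1]$. We recall a classical change of measure; compare \cite{py82}. Each coordinate of $B_t$ has covariance $f_0(s\wedge s')f_1(s\vee s')$, where $f_0=\phi_t/\sqrt{\phi_t'}$ and $f_1=(1-\phi_t)/\sqrt{\phi_t'}$. Both functions solve $f''=\kappa_tf$, and they satisfy $f_0(0)=f_1(1)=0$ and $f_0'f_1-f_0f_1'=1$. So the covariance is the Dirichlet Green function of $-\partial_s^2+\kappa_t$. For small $t$, this is also the covariance of the centred Gaussian law with density
\[
L_t(B)\propto\exp\Big(-\frac12\int_0^1\kappa_tY\,ds\Big)
\]
with respect to the law of $B$. Hence $B_t$ has density $L_t$. The variable $Y^*=\sup Y$ has a finite exponential moment, so
\[
(L_t-1)/t\to\tfrac14(A-\E A)\ \text{ in }L^2,\qquad A:=\int_0^1v'''Y\,ds .
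\]

Since $(Q\circ\phi_t)'=1/|B_t|^2$, the function $Q\circ\phi_t$ corresponds to the parameter $(B_t,\mu+D_t(B))$, where
\[
D_t(B)=\int_0^1\psi(s)\int_s^{\phi_t(s)}\frac{ds'}{Y(s')}\,ds .
\]
The flow property gives $D_t(B)=-D_{-t}(B_t)$. As $Y(s)/(s(1-s))\sim\chi^2_9$,
\begin{equation}
\label{eq:neg}
\|1/Y(s)\|_4\leq C/(s(1-s)).
\end{equation}
So $D_t/t$ is bounded in $L^4$. It converges almost surely, and hence in $L^2$, to
\[
D:=\int_0^1\psi v/Y\,ds=-\int_0^1(\psi v)'Q\,ds .
\]

Let $\mathcal A$ be an event determined by $X_{1:n}$, and let $\Psi(B,\mu)$ be its probability given $\vartheta$. Its probability under the distorted model is
\[
\E[\mathbf 1_{\mathcal A}W_n(e^t)]=\E\big[L_t(B)\,\Psi(B,\mu-D_{-t}(B))\big].
\]
The Gaussian average $x\mapsto\E[\Psi(B,\mu+x)\mid B]$ has first and second derivatives bounded uniformly in $B$, and its derivative at $0$ is $\E[\mu\Psi\mid B]$. Differentiating at $t=0$ gives $\E[\mathbf 1_{\mathcal A}T_n]=\E[\mathbf 1_{\mathcal A}S]$, with
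\[
S=\tfrac14(A-\E A)+\mu D\in L^2 .
\]
Thus $M_n=\E[S\mid X_{1:n}]$.

\emph{Step 3: estimating $\mu D$.}
Both $\mu$ and $D$ have the form $\int b(u)q(u)\,du$, with $b$ bounded and compactly supported in $(0,1)$. Estimate $q(u)$ by the order statistic $X_{(\lceil nu\rceil)}=q(U_{(\lceil nu\rceil)})$. Since $\sigma(1-\sigma)\asymp1/\ell$, \eqref{eq:flat} and \eqref{eq:neg} give $\|q'(u)\|_4\leq C/w(u)$. Conditioning on the $U_i$ and using Minkowski's inequality, we get
\[
\|X_{(\lceil nu\rceil)}-q(u)\|_4\leq C\|\logit U_{(\lceil nu\rceil)}-\logit u\|_4\leq Cn^{-1/2},
\]
uniformly on the support of $b$. So $\mu$ and $D$ are estimated with $L^4$ error $O(n^{-1/2})$, and their product with $L^2$ error $O(n^{-1/2})$.

\emph{Step 4: estimating $A$.}
Put $a=(v'''\circ\sigma)\sigma'$, $\chi=a\sigma'$ and $H=a\cdot(Y\circ\sigma)=\chi/q'$. Then $A=\int_0^1H\,du$, and by \eqref{eq:flat}
\begin{equation}
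\label{eq:ab}
|a|\leq C\ell^p,\qquad|a'|\leq C\ell^p/w,\qquad|\chi'|\leq C\ell^p/w^2,\qquad1/q'\leq Cw\ell^2Y^* .
\end{equation}
Let $m$ be a large fixed integer, and suppose that $n=mk-1$ with $k\geq3$. Put $\xi_j=U_{(mj)}$, $G_j=\xi_{j+1}-\xi_j$, $u_j=j/k$, $w_j=w(u_j)$ and $\ell_j=\ell(u_j)$. We use the spacing estimator
\[
\hat A=\sum_{j=1}^{k-2}\frac{c_k\,\chi(u_j)}{X_{(mj+m)}-X_{(mj)}},\qquad c_k=\frac{m-1}{mk^2}.
\]

For $1\leq j\leq k-2$, let $I_j$ be the convex hull of $\{u_j,\xi_j,\xi_{j+1}\}$, and let $\tau_j=\sup_{I_j}w/\inf_{I_j}w$. We have $\xi_j\sim\mathrm{Beta}(mj,m(k-j))$, $G_j\sim\mathrm{Beta}(m,m(k-1))$ and $kw_j\geq1/2$. For $1\leq\nu<m$, the beta moment formulae bound the $L^\nu$ norms of $(\xi_j/u_j)^{\pm1}$ and $((1-\xi_j)/(1-u_j))^{\pm1}$ uniformly in $j$ and $k$. With the usual central moment bounds, they give
\begin{equation}
\label{eq:beta}
\|\tau_j\|_\nu\leq C,\qquad\big\||I_j|\big\|_\nu\leq C\sqrt{w_j/k},\qquad\|G_j\|_\nu+\|c_k/G_j\|_\nu\leq C/k .
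\end{equation}
Below we need only finitely many orders $\nu$, determined by the exponent in \eqref{eq:ab}. We take $m$ larger than all of them.

By the mean value theorem, the $j$th term of $\hat A$ equals $(c_k/G_j)\,\chi(u_j)/q'(u_j^*)$ for some $u_j^*\in[\xi_j,\xi_{j+1}]$. Let $\omega_j$ be the oscillation of $Y$ on $\sigma([\xi_j,\xi_{j+1}])$. On $I_j$ we have $\ell\leq\ell_j\tau_j$. So, by \eqref{eq:ab}, both $|\chi(u_j)/q'(u_j^*)-H(\xi_j)|$ and the oscillation of $H$ on $[\xi_j,\xi_{j+1}]$ are at most
\[
E_j:=C(\ell_j\tau_j)^p\big(Y^*|I_j|/w_j+\omega_j\big).
\]
The interval defining $\omega_j$ is independent of $B$ and has length at most $C\tau_jG_j/w_j$. On a fixed interval of length $t$, the oscillation of $Y$ has $L^\nu$ norm $O(\sqrt t)$, by the Brownian maximal inequality. H\"older's inequality and \eqref{eq:beta} therefore give
\[
\|E_j\|_4\leq C\ell_j^p(kw_j)^{-1/2},\qquad\|H(\xi_j)\|_4\leq C\ell_j^p .
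\]
Put $\zeta_j=c_k/G_j-G_j$. Since $\ell^pw^{-1/2}$ is integrable,
\begin{equation}
\label{eq:sum}
\Big\|\hat A-\int_{\xi_1}^{\xi_{k-1}}H\,du-\sum_jH(\xi_j)\zeta_j\Big\|_2
\leq\sum_j\big\|E_j(c_k/G_j+G_j)\big\|_2
\leq\frac Ck\sum_j\frac{\ell_j^p}{\sqrt{kw_j}}\leq\frac C{\sqrt k}.
\end{equation}
The integral of $|H|$ over the two omitted end intervals is at most $CY^*(\sqrt{\xi_1}+\sqrt{1-\xi_{k-1}})$. Its $L^2$ norm is also $O(k^{-1/2})$.

It remains to bound $\sum_jH(\xi_j)\zeta_j$. Let $\mathcal G_j$ be generated by $\vartheta,\xi_1,\dots,\xi_j$. Given $\mathcal G_j$, the ratio $G_j/(1-\xi_j)$ is $\mathrm{Beta}(m,m(k-j-1))$. With $\rho_j=(1-\xi_j)/(1-u_j)$, this gives
\[
\E[\zeta_j\mid\mathcal G_j]=\frac1k\Big\{\Big(1-\frac1{m(k-j)}\Big)\frac1{\rho_j}-\rho_j\Big\}.
\]
Its $L^4$ norm is at most $Ck^{-1}(k-j)^{-1/2}\leq Ck^{-1}(kw_j)^{-1/2}$. Hence $\sum_jH(\xi_j)\E[\zeta_j\mid\mathcal G_j]$ is $O(k^{-1/2})$ in $L^2$, by the sum in \eqref{eq:sum}. The terms $H(\xi_j)(\zeta_j-\E[\zeta_j\mid\mathcal G_j])$ are martingale differences, so their sum has second moment at most $Ck^{-2}\sum_j\ell_j^{2p}\leq C/k$. Altogether, $\|\hat A-A\|_2\leq Cn^{-1/2}$.

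For $N\geq3m$, use the largest $n=mk-1\leq N$ in \eqref{eq:risk} to obtain $R_N\leq C/N$. For smaller $N$, use $R_N\leq\E S^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:param}]
As $\cJ_N+\tilde\cJ_N\leq2N$, it suffices to rule out $\cJ+\tilde\cJ<\infty$. Assume that this sum is finite, and fix $0<y_1<\dots<y_{k+1}<1$. For $A>1$ let $\gamma_{A,t}=h_A^{-1}\circ\tilde h_{e^t}\circ h_A$. Then
\[
\partial_t\gamma_{A,t}(y)\big|_{t=0}=\frac yA\,b(y^A),\qquad b(x)=-\frac{(1-x)\log(1-x)}x=1-\frac x2+O(x^2).
\]
The functions $A\mapsto b(y_i^A)$ are linearly independent. Indeed, in a vanishing linear combination, letting $A\to\infty$ shows that the coefficients sum to zero. The largest $y_i$ with a non-zero coefficient would then leave an uncancelled term of order $y_i^A$. By analyticity, the functions are independent on every open interval.

We can therefore choose $A_1,\dots,A_{k+1}$, arbitrarily close to $1$, such that the matrix $(b(y_i^{A_j}))_{i,j}$ is invertible. For $t\in\R^{k+1}$ put $\gamma_t=\gamma_{A_1,t_1}\circ\dots\circ\gamma_{A_{k+1},t_{k+1}}$. The map $t\mapsto(\gamma_t(y_i))_i$ is a diffeomorphism on a small ball around $0$. By \eqref{eq:sub} and Proposition~\ref{prop:link}, the $A_j$ and the ball can be chosen so that $d(\gamma_t)\leq1/2$ throughout the ball.

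Let $\mathcal F$ be the image under $\theta\mapsto F_\theta$ of a $\sigma$-compact set of full prior probability. It is a Borel set, and $\Pi(\gamma_t\circ F_\vartheta\in\mathcal F)\geq1/2$ for all $t$ in the ball. By Fubini's theorem there is a continuous $F$ with $\gamma_t\circ F\in\mathcal F$ for a set of $t$ of positive Lebesgue measure. Choose $x_i$ with $F(x_i)=y_i$. Then the range of $\theta\mapsto(F_\theta(x_1),\dots,F_\theta(x_{k+1}))$ contains a set of positive measure in $\R^{k+1}$. This is impossible for a locally Lipschitz map on a subset of $\R^k$.
\end{proof}

\end{document}
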